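# A LINEAR-TIME FEEDBACK ARC SET ALGORITHM BEYOND THE POLJAK–TURZÍK BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be an orientation of a connected simple graph $H$ with $n\ge2$ vertices and $m$ edges. A *feedback arc set* (*FAS*) of $G$ is a set of arcs whose reversal leaves no directed cycle, and $r^*(G)$ is the least size of such a set. Eades, Lin and Smyth find a FAS of size at most $m/2-n/6$ in time $O(m)$. Poljak and Turzík proved that $r^*(G)\le B$, where $B=m/2-(n-1)/4$. Let $\Psi(H)$ be the minimum of $\sum_v\sqrt{d(v)}$ over all graphs obtained from $H$ by deleting the edges of at most $(n-1)/2$ edge-disjoint triangles. We give a deterministic $O(m)$ algorithm that finds a FAS of size at most $B-\Psi(H)/280$. We also show that every $H$ has an orientation with $r^*\ge B-O(\Psi(H))$, so the term subtracted from $B$ has the best possible order for every underlying graph. In particular, when $m>3(n-1)/2$, the largest value of $r^*$ over connected oriented graphs with $n$ vertices and $m$ arcs is $B-\Theta\big((m-3(n-1)/2)^{3/4}\big)$. When $H$ has bounded degeneracy, the algorithm approximates $B-r^*(G)$ within a constant factor.

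## 1 INTRODUCTION

Throughout, $G$, $H$, $n$, $m$ and $B$ are as in the Abstract; in particular, $G$ has no cycles of length two. Computing $r^*(G)$ is NP-hard [K72], so it is natural to ask how small a FAS a fast algorithm can guarantee. Eades, Lin and Smyth [ELS93] showed that a greedy algorithm, running in time $O(m)$, returns a FAS of size at most
$$m/2-n/6.$$
Two kinds of stronger bound are known.

The first uses connectivity. Poljak and Turzík [PT86] proved that
$$r^*(G)\le B=m/2-(n-1)/4,$$
with equality for a chain of directed triangles. Crowston, Gutin and Jones [CGJ12] and Mnich, Philip, Saurabh and Suchý [MPSS14] showed that deciding whether $r^*(G)\le B-\ell$ is fixed-parameter tractable in $\ell$. Etscheid and Mnich [EM18] reduced this question, in time $O(\ell m)$, to an instance with $O(\ell)$ vertices.

The second uses degrees. For a graph or digraph $J$ with total degrees $d_J(v)$, write
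$$\psi(J)=\sum_v\sqrt{d_J(v)}.$$
The work of Berger and Shor [BS90, B97] gives $r^*(G)\le m/2-c\,\psi(H)$ for a constant $c>0$. A consequence is $r^*(G)\le m/2-\Omega(m^{3/4})$ [FHM24], which has the right order for tournaments [S71, S80]. For maximum degree $\Delta$, Hassin and Rubinstein [HR94] attain $m/2-\Omega(m/\sqrt\Delta)$ in time $O(m+\Delta^3)$. Alon [A02] extended that bound to weighted graphs. Recently Zhou [Z26] found the optimal constant $c=\sqrt2/12$, together with a randomized near-linear algorithm that attains it in expectation.

The two savings cannot simply be added: on a chain of directed triangles, $\psi(H)$ is linear in $n$ and yet $r^*(G)=B$. We show that such triangles are the only obstruction. Define
$$\Psi(H)=\min_F\ \psi(H-F),$$
where $F$ ranges over all sets of at most $(n-1)/2$ edge-disjoint triangles of $H$, and $H-F$ is obtained by deleting their edges. We present a deterministic algorithm with running time $O(m)$ and performance bound
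$$r\le \frac m2-\frac{n-1}4-\frac{\Psi(H)}{280}.\tag{1.1}$$
For *every* $H$, this is best possible apart from the constant $280$.

For $n\ge3$ we have $(n-1)/4\ge n/6$, so (1.1) implies the bound of [ELS93]. It is strictly below $B$ unless $H$ is a union of at most $(n-1)/2$ edge-disjoint triangles. It also contains the Berger–Shor bound up to its constant, since the Cauchy–Schwarz inequality gives $\psi(H)\le\Psi(H)+\sqrt3\,n$. In terms of $n$ and $m$ alone it yields
$$r\le \frac m2-\frac{n-1}4-\frac1{280}\Big(m-\frac{3(n-1)}2\Big)^{3/4}\qquad\text{for } m>\frac{3(n-1)}2,$$
and the last term has the right order for all such $n$ and $m$.

The main step is a linear-time reduction. We find arc-disjoint directed triangles whose deletion leaves a digraph $G'$, with $m'$ arcs, such that
$$\frac1{20}\Big(\frac{m'}2-r^*(G')\Big)\ \le\ B-r^*(G)\ \le\ \frac{m'}2-r^*(G').\tag{1.2}$$
The left inequality is constructive. Thus any method of improving on $m/2$ becomes, at the cost of a constant factor, a method of improving on $B$. This also gives guarantees in terms of $r^*(G)$, a kind of result asked for in [ELS93].

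The closest earlier work is [CGJ12, EM18]. Those papers also set aside a group of vertices outside which the graph consists mainly of directed triangles, and [CGJ12] exploits arcs that lie in two directed triangles, as we do. The Berger–Shor bound, applied to the reduced instance of [EM18], already points to the exponent $3/4$. Our contributions are the reduction (1.2), a running time independent of $B-r^*(G)$, and matching bounds for each underlying graph.

Section 2 describes and analyses the algorithm. Section 3 discusses the limits of the results.

## 2 AN ALGORITHM BASED ON TRIANGLE REMOVAL

A *vertex sequence* of a vertex set $S$ lists $S$ from left to right. Its *gain* $g(s)$ is the number of rightward arcs of $G[S]$ minus the number of leftward arcs. If $S$ is the whole vertex set, the leftward arcs form a FAS of size $r(s)=(m-g(s))/2$, and the minimum of $r(s)$ is $r^*(G)$. Hence
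$$B-r(s)=\frac12\Big(g(s)-\frac{n-1}2\Big).\tag{2.1}$$

We build sequences by two operations. To *join* sequences $u_1,\dots,u_j$ of disjoint sets is to take the better of $u_1u_2\cdots u_j$ and $u_j\cdots u_2u_1$. The arcs between different sets contribute opposite amounts to these two sequences, so the result has gain at least $\sum_i g(u_i)$.

A *pair* $P=ab$ consists of two vertices with an arc from $a$ to $b$. Let $\delta(v,S)$ be the number of arcs from $v$ to $S$ minus the number from $S$ to $v$. For $S$ disjoint from $P$, the *profile* of $P$ on $S$ is
$$\pi(P,S)=(\delta(a,S),\delta(b,S)).$$
It is additive in $S$. To *insert* $P$ into a sequence $u$ of $S$ is to take the best of $abu$, $uab$, $aub$ and $bua$. If $\pi(P,S)=(\alpha,\beta)$, the gain increases by
$$\max\{1+|\alpha+\beta|,\ \ 1+\alpha-\beta,\ \ \beta-\alpha-1\}\ \ge\ 1.\tag{2.2}$$
To *insert a list* of pairs into $u$, we make two runs, each starting from $u$. One inserts the pairs in the order of the list and the other in the opposite order. We keep the better result.

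A pair $P=ab$ *points to* a disjoint pair $Q$ if there are exactly two arcs between them and one of the following holds:

* the arcs are $bc$ and $ca$ for some $c\in Q$ (*by a triangle*);
* $Q=cd$ and the arcs are $bc$ and $da$ (*by a 4-cycle*).

In the second case $Q$ also points to $P$. In the first case it does not.

Algorithm TR has five steps.

**Step 1 (stars).** Take a depth-first spanning tree of $H$ and visit its vertices, children before parents. If the current vertex has children not yet placed in a part, form a part from the vertex and those children. If the root is left over, it forms a part by itself. Children of one vertex in a depth-first tree are nonadjacent, so each part induces a star. The part containing the root, and every part with at least three vertices, is called a *cluster*. The other parts are pairs. This use of depth-first trees and induced stars is familiar from bounds for maximum cuts; see [GY23].

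**Step 2 (merging).** While there are two adjacent pairs neither of which points to the other, replace them by one cluster. Then, while some pair points to two other pairs, replace the three by one cluster.

From now on, "pair" means a pair that survives Step 2. Let $p$ be the number of pairs, let $W$ be the union of the clusters, and put $w=|W|-1\ge0$. Then
$$n-1=w+2p.\tag{2.3}$$
Of any two adjacent pairs, one points to the other, and no pair points to more than one pair. A *target* of $P$ is either a pair to which $P$ points or a vertex of $W$ that forms a directed triangle with $P$. We single out two classes of pairs:

* $Z_1$ consists of the pairs having a neighbour in $W$ that is not one of their targets;
* $Z_2$ consists of the pairs outside $Z_1$ having at least two targets.

Put $Z=Z_1\cup Z_2$, $z_i=|Z_i|$ and $z=z_1+z_2$.

**Step 3 (triangles).** If $P$ points to a pair by a triangle, choose that triangle for $P$. If $P$ points to no pair but has a target in $W$, choose the triangle formed by $P$ and one such target. All other pairs are called *bare*. Let $F$ be the set of chosen triangles and let $G'=G-F$. Write $g'$ for gain measured in $G'$. Let $Y$ consist of $W$ and the vertices of all pairs that are bare or belong to $Z$.

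**Step 4 (the remainder).** Compute a vertex sequence $t$ with $g'(t)\ge\psi(G')/7$, by Lemma 2.4 below.

**Step 5 (three candidates).** Form the sequences $s_1,s_2,s_3$ specified below and return the best. The sequence $s_W$ of $W$ is the one supplied by Lemma 2.2(a).

> **procedure** TR($G$)
>
> compute the clusters, the pairs, $F$, $Y$ and $t$ by Steps 1–4;
>
> $s_1\leftarrow$ the result of inserting the list of all pairs into $s_W$;
>
> assign each $P\in Z_1$ to a neighbour in $W$ that is not a target of $P$;
>
> **for** each $x\in W$ **do** $u_x\leftarrow$ the result of inserting the list of pairs assigned to $x$ into the one-vertex sequence $x$;
>
> $s_2\leftarrow$ the join of all the $u_x$ and all pairs $ab\notin Z_1$;
>
> $s_3\leftarrow$ the restriction of $t$ to $Y$, followed by the pairs $ab$ outside $Y$, one after another;
>
> **return** a sequence $s\in\{s_1,s_2,s_3\}$ of largest gain.

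**Theorem 2.1** Algorithm TR returns a vertex sequence $s$ with
$$r(s)\le B-\frac{\psi(G')}{280}\le \frac m2-\frac{n-1}4-\frac{\Psi(H)}{280}.$$

The proof uses three lemmas. The first describes the decomposition.

**Lemma 2.2**

(a) $W$ has a vertex sequence $s_W$ with $g(s_W)\ge2w/3$.

(b) For distinct pairs $P$ and $Q$, the profile $\pi(P,Q)$ is $(-1,1)$ if $P$ points to $Q$, and $(0,0)$ otherwise.

(c) The triangles of $F$ are arc-disjoint, $|F|\le(n-1)/2$, and every arc of $G'$ has both ends in $Y$.

(d) There are at most $2z$ bare pairs.

**Proof** (a) A star on $j$ vertices has a sequence of gain $j-1$. This is at least $2j/3$ when $j\ge3$, and it is always at least $2(j-1)/3$.

Consider a cluster formed from two pairs, and let $h\ge3$ be the number of arcs it spans. If $h=3$, its underlying graph is a path. If $h=4$, its underlying graph has exactly one cycle, which is not directed because neither pair points to the other. In both cases some sequence has gain $h$.

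For $h\ge5$, note that every tournament on four vertices has a sequence with at most one leftward arc. This is clear if it has a source or a sink. Otherwise its outdegrees are $2,2,1,1$. The two vertices of outdegree $2$ then send three arcs to the other two, and we place them first. So the cluster has a sequence of gain at least $h-2$. In every case the gain is at least $3>\frac23\cdot4$.

Now consider a cluster formed from a pair $ab$ pointing to $Q$ and $Q'$. Join $Q$ and $Q'$ to obtain a sequence $u$ of gain at least $2$. Then $bua$ has gain at least $2+4-1>\frac23\cdot6$.

Joining the sequences of all clusters gives gain at least $2(|W|-1)/3$.

(b) If $P$ points to $Q$, the value follows from the definition. Otherwise, either the pairs are nonadjacent or $Q$ points to $P$ by a triangle. In the latter case one vertex of $P$ has one arc to $Q$ and one arc from $Q$, and the other has none.

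(c) The triangle chosen for $P$ consists of the arc of $P$ and two arcs joining $P$ to a third vertex. The triangles of two pairs could therefore share an arc only if each pair pointed to the other by a triangle, which is impossible. Also $|F|\le p\le(n-1)/2$ by (2.3).

Let $P$ be a pair outside $Y$. We show that every arc incident with $P$ lies in a chosen triangle. Its own arc does, because $P$ is not bare. If $P$ has a neighbour in $W$, then that neighbour is its only target, because $P\notin Z$, and so the corresponding triangle was chosen. If $P$ is adjacent to a pair $Q$, then one of them points to the other. This cannot be by a 4-cycle, because $P$ is not bare. So it is by a triangle, and that triangle was chosen.

(d) Consider a connected component $K$ of $G-W$. Suppose that $i$ of its pairs point to a pair by a triangle, $2j$ do so by a 4-cycle, and $l$ point to no pair. Contracting each pair gives a connected simple graph with $i+2j+l$ vertices and $i+j$ edges. Hence $j+l\le1$. The bare pairs of $K$ are among the $2j+l$ pairs of the last two kinds, so there are at most two.

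Suppose that $K$ contains no pair of $Z$. Since $G$ is connected and $W\neq\emptyset$, some pair $P$ of $K$ has a neighbour in $W$. That neighbour is the only target of $P$, so $P$ points to no pair and is not bare. Then $l=1$ and $j=0$, and $K$ has no bare pair. Thus every component containing a bare pair contains a pair of $Z$, which proves (d). $\square$

The next lemma is the reduction. It holds however $t$ is chosen.

**Lemma 2.3** For any vertex sequence $t$ of $G'$, Step 5 returns a sequence $s$ with
$$g(s)\ge\frac{n-1}2+\frac{g'(t)}{20}.$$
Conversely, every vertex sequence $u$ of $G$ satisfies $g(u)\le(n-1)/2+g'(u)$. In particular, (1.2) holds.

**Proof** We bound the gain of each candidate. By (2.2), every insertion of a pair adds at least $1$.

Consider the two runs that produce $s_1$, and let $P\in Z_2$. At most one target of $P$ is a pair. So in at least one run, all targets of $P$ are already present when $P$ is inserted. Every neighbour of $P$ in $W$ is a target and contributes $(-1,1)$ to the profile. By Lemma 2.2(b), the profile in that run is $(-j,j)$, where $j\ge2$ is the number of targets. The insertion then adds at least $2j-1\ge3$. Averaged over the two runs, $P$ adds at least $2$. Therefore
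$$g(s_1)\ge \tfrac23w+p+z_2.\tag{2.4}$$

Next consider the two runs that produce $u_x$, and let $P$ be assigned to $x$. The profile $\pi(P,\{x\})$ lies in $\{-1,0,1\}^2$ and is neither $(0,0)$ nor $(-1,1)$. By Lemma 2.2(b), the pairs already inserted contribute a total of $(0,0)$, unless $P$ points to one of them, in which case they contribute $(-1,1)$. There are two cases.

* The coordinates of $\pi(P,\{x\})$ have nonzero sum. Then so do those of the whole profile, and $P$ adds at least $2$ in both runs.
* $\pi(P,\{x\})=(1,-1)$. In at least one run, $P$ points to no pair already present. In that run the whole profile is $(1,-1)$, and $P$ adds $3$.

In both cases $P$ adds at least $2$ on average. Each pair outside $Z_1$ has gain $1$, so joining gives
$$g(s_2)\ge p+z_1.\tag{2.5}$$

By Lemma 2.2(c), the arcs of $G'$ contribute exactly $g'(t)$ to $g(s_3)$. A directed triangle contributes $1$ or $-1$ to the gain of any sequence. If a pair $ab$ lies outside $Y$, then $a$ immediately precedes $b$ in $s_3$, so its triangle contributes $1$. Let $f$ be the number of bare pairs and $y$ the number of other pairs in $Y$. Then $y\le z$, and $f\le2z$ by Lemma 2.2(d). Hence
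$$g(s_3)\ge g'(t)+(p-f-y)-y\ge g'(t)+p-4z.\tag{2.6}$$

Combining (2.3)–(2.6),
$$20\,g(s)\ \ge\ 15g(s_1)+4g(s_2)+g(s_3)\ \ge\ 10w+20p+g'(t)\ =\ 10(n-1)+g'(t).$$

For the converse, each triangle of $F$ contributes at most $1$ to $g(u)$, and $|F|\le(n-1)/2$. Finally, the maximum of $g'$ is $m'-2r^*(G')$, so (1.2) follows from (2.1). $\square$

Step 4 needs a bound of Berger–Shor type. We obtain it by Berger's fourth moment method [B97] and conditional expectations. Running times refer to a RAM with words of $O(\log n)$ bits.

**Lemma 2.4** For an oriented graph $J$ with $n$ vertices and $m'$ arcs, a vertex sequence of gain at least $\psi(J)/7$ can be computed deterministically in time $O(n+m')$.

**Proof** Put $a_{vu}=1$ and $a_{uv}=-1$ for each arc $vu$, and let all other entries be $0$. For signs $\varepsilon_u\in\{-1,1\}$, let $X_v=\sum_u a_{vu}\varepsilon_u$. We first find signs that make $\sum_v|X_v|$ large.

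For $y\ge0$ we have $2-3y+y^3=(y-1)^2(y+2)\ge0$. Let $v$ have degree $d\ge1$. Taking $y=|X_v|/\sqrt{3d}$ and multiplying by $y$ gives
$$|X_v|\ge\frac{9dX_v^2-X_v^4}{2(3d)^{3/2}}.$$
Let $\lambda_v$ be $1/(2(3d)^{3/2})$ rounded down to a multiple of $1/N$, where $N=1100n^2$. The unrounded value is at least $100/N$, so rounding loses at most one per cent. Put
$$q_v=\lambda_v(9dX_v^2-X_v^4),$$
and put $q_v=0$ for isolated vertices. Then $q_v\le|X_v|$.

For independent uniform signs, $\mathbb E X_v^2=d$ and $\mathbb E X_v^4=3d^2-2d$. Hence
$$\mathbb E\,q_v\ge6d^2\lambda_v\ge0.99\sqrt{d/3}\ge\tfrac47\sqrt d.$$
Fix the signs one at a time, never decreasing the conditional expectation of $\sum_vq_v$. The final signs satisfy $\sum_v|X_v|\ge\frac47\psi(J)$.

If the fixed terms of $X_v$ sum to $x$ and $h$ terms are still random, its conditional second and fourth moments are
$$x^2+h\qquad\text{and}\qquad x^4+6x^2h+3h^2-2h.$$
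So fixing $\varepsilon_u$ takes $O(1+d_J(u))$ operations on integers of $O(\log n)$ bits. The integer $N\lambda_v$ is the largest $j$ with $108d^3j^2\le N^2$. It is found by one binary search for each of the $O(\sqrt{m'})$ distinct positive degrees. The total time is $O(n+m')$.

Now choose $\eta_v\in\{-1,1\}$ with $\eta_vX_v=|X_v|$. Then
$$\sum_v|X_v|=\sum_{\text{arcs }vu}(\eta_v\varepsilon_u-\eta_u\varepsilon_v).\tag{2.7}$$
Place $v$ in class $C_0,C_1,C_2$ or $C_3$ according as $(\eta_v,\varepsilon_v)$ is $(1,1)$, $(-1,1)$, $(-1,-1)$ or $(1,-1)$. With indices modulo $4$, an arc contributes $2$ to (2.7) if it goes from $C_i$ to $C_{i+1}$, contributes $-2$ if it goes from $C_{i+1}$ to $C_i$, and contributes $0$ otherwise.

Consider the four sequences $C_iC_{i+1}C_{i+2}C_{i+3}$. List each class in a fixed order when $i$ is even and in the reverse order when $i$ is odd. The three kinds of arc are rightward in three, one and two of these sequences, respectively. The average gain is therefore $\frac14\sum_v|X_v|\ge\psi(J)/7$, and we take the best of the four. $\square$

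**Proof of Theorem 2.1** By (2.1) and Lemmas 2.3 and 2.4,
$$B-r(s)\ge g'(t)/40\ge\psi(G')/280.$$
By Lemma 2.2(c), $\psi(G')\ge\Psi(H)$. $\square$

We next show that the last term in Theorem 2.1 has the right order for every $H$. A family $\mathcal A\subseteq\{-1,1\}^E$ *shatters* $S\subseteq E$ if every sign pattern on $S$ is the restriction of a member of $\mathcal A$. We use the following standard consequence of Dudley's chaining bound [D78]; see [BBL05, Section 3]. There is an absolute constant $C_0$ such that, if a nonempty family $\mathcal A$ shatters no set of more than $D\ge1$ elements, then for independent uniform signs $\xi_e$,
$$\mathbb E\max_{a\in\mathcal A}\sum_{e\in E}\xi_ea_e\le C_0\sqrt{D\,|E|}.\tag{2.8}$$

**Theorem 2.5** There is an absolute constant $C$ such that every connected simple graph $H$ with $n\ge2$ vertices and $m$ edges has an orientation $G$ with
$$r^*(G)\ge\frac m2-\frac{n-1}4-C\,\Psi(H).$$

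**Proof** Let $F$ attain the minimum in the definition of $\Psi(H)$, and put $J=H-F$. Fix a reference orientation of $J$. For a vertex sequence $s$, let $a_e(s)$ be $1$ if the reference arc $e$ is rightward and $-1$ otherwise. Keep or reverse each reference arc according to an independent uniform sign $\xi_e$. The gain of $s$ in the resulting orientation of $J$ is $\sum_e\xi_ea_e(s)$.

No sequence makes all arcs of a directed cycle rightward. So the vectors $a(s)$ shatter only forests, as observed by Kozma and Moran [KM13].

For $i\ge0$, let $n_i$ be the number of vertices of degree at least $2^i$ in $J$. Let $E_i$ be the set of edges for which the smaller of the two end degrees lies in $[2^i,2^{i+1})$. Then $|E_i|\le2^{i+1}n_i$, and a forest contained in $E_i$ has at most $n_i$ edges. Applying (2.8) to each nonempty $E_i$ gives
$$\mathbb E\max_s\sum_e\xi_ea_e(s)\le C_0\sum_i2^{(i+1)/2}n_i=C_0\sum_v\ \sum_{i:\,2^i\le d_J(v)}2^{(i+1)/2}\le5C_0\,\psi(J).$$
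Choose an orientation of $J$ whose maximum gain is at most $5C_0\psi(J)$, and orient each triangle of $F$ cyclically. Every vertex sequence of the resulting digraph has gain at most $(n-1)/2+5C_0\Psi(H)$. By (2.1), we may take $C=5C_0/2$. $\square$

Two elementary estimates turn these theorems into explicit bounds. A graph is *$\kappa$-degenerate* if its vertices can be ordered so that each has at most $\kappa$ earlier neighbours.

**Lemma 2.6** A simple graph $J$ with $m'$ edges satisfies $\psi(J)\ge(m')^{3/4}$. If $J$ is $\kappa$-degenerate with $\kappa\ge1$, then $\psi(J)\ge m'/\sqrt\kappa$.

**Proof** Order the vertices by degree, $d_1\ge d_2\ge\cdots$, so that $\psi(J)\ge i\sqrt{d_i}$ for every $i$. The number of earlier neighbours of the $i$th vertex is at most
$$\min\{d_i,i\}\le d_i^{2/3}i^{1/3}\le\sqrt{d_i}\ \psi(J)^{1/3}.$$
Summing over $i$ gives $m'\le\psi(J)^{4/3}$. In an order witnessing $\kappa$-degeneracy, a vertex of degree $d$ has at most $\min\{d,\kappa\}\le\sqrt{\kappa d}$ earlier neighbours. Summing gives the second claim. $\square$

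Let $\rho(n,m)$ be the maximum of $r^*(G)$ over connected oriented graphs with $n$ vertices and $m$ arcs. For $n-1\le m\le3(n-1)/2$ it equals $m-n+1$. Indeed, all arcs of a spanning tree can be made rightward, and equality holds for $m-n+1$ directed triangles through a common vertex, completed by pendant arcs. The next result covers the remaining range.

**Corollary 2.7** Let $3(n-1)/2<m\le\binom n2$ and $k=m-3(n-1)/2$. For an absolute constant $C'$,
$$B-C'k^{3/4}\le\rho(n,m)\le B-k^{3/4}/280,$$
and Algorithm TR meets the upper bound.

**Proof** Deleting at most $(n-1)/2$ triangles leaves at least $k$ edges. So $\Psi(H)\ge k^{3/4}$ by Lemma 2.6, and Theorem 2.1 gives the upper bound.

For the lower bound, make $v_1$ adjacent to $v_2,\dots,v_n$ and add the edges $v_{2i}v_{2i+1}$ for $1\le i\le\lfloor(n-1)/2\rfloor$. This graph consists of $\lfloor(n-1)/2\rfloor$ triangles and at most one further edge. To reach $m$ edges we must add at most $k+1/2\le2k$ more. Add them among $v_1,\dots,v_j$, with $j$ as small as possible, and call the result $H$.

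Before this addition, the first $i$ vertices contain at least $(i-1)(i-3)/2$ non-edges. Hence $j=O(\sqrt k)$. Deleting the original triangles shows that $\Psi(H)\le j^{3/2}+2=O(k^{3/4})$. Now apply Theorem 2.5. $\square$

The reduction also compares the output with the optimum for the given orientation.

**Corollary 2.8** Let $e^*=B-r^*(G)$, and let $s$ be the output of Algorithm TR.

(a) $B-r(s)\ge(e^*)^{3/4}/280$.

(b) If $H$ is $\kappa$-degenerate, then $B-r(s)\ge e^*/(140\sqrt\kappa)$.

(c) If Step 4 is replaced by any algorithm whose gain is at least $1/\gamma$ times the maximum gain of $G'$, then $B-r(s)\ge e^*/(20\gamma)$.

**Proof** Let $g^*$ be the maximum gain of $G'$. By (1.2), $0\le2e^*\le g^*\le m'$. Parts (a) and (b) follow from $B-r(s)\ge\psi(G')/280$ and Lemma 2.6. For (c), Lemma 2.3 and (2.1) give $B-r(s)\ge g^*/(40\gamma)$. $\square$

It remains to bound the running time.

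**Theorem 2.9** Algorithm TR is deterministic and can be implemented in $O(m)$ time and space.

**Proof** Since $G$ is connected, $n=O(m)$. Step 1 is one depth-first search.

For Step 2, label each arc between two pairs with the indices of those pairs, smaller index first, and group the arcs by radix sort. Each group has at most four arcs, so whether one pair points to the other is decided in constant time. One scan of the groups performs the first merging loop. One scan of the pairs, each with the list of pairs to which it points, performs the second. Single scans suffice because pairs disappear but are never created or changed. The sequence of a cluster with four or six vertices is found in constant time from the groups.

The targets, the classes $Z_i$, and the sets $F$ and $Y$ are found by scanning the arcs at each pair. Step 4 takes linear time by Lemma 2.4.

In Step 5, store sequences as doubly linked lists and label each vertex with the sequence that currently contains it. Inserting $ab$ then takes time $O(d(a)+d(b))$, and each pair is inserted at most four times. The joins for $s_W$ and $s_2$, and the evaluation of the three candidates, each take one pass over the arcs. $\square$

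## 3 REMARKS

Theorems 2.1 and 2.5 determine, within a constant factor, how far below the Poljak–Turzík bound the worst orientation of a given connected graph lies. This is not obtained by taking the better of the two earlier bounds. For the graphs in the proof of Corollary 2.7, the saving $\frac{\sqrt2}{12}\psi(H)$ of [Z26] is at most $n/6+O(\sqrt n+k^{3/4})$. When $k=o(n^{4/3})$ and $n$ is large, the better of the two bounds is therefore just $B$, while the worst orientation has $r^*=B-\Theta(k^{3/4})$.

We have not optimized the constants $20$ and $280$. When the degrees are large, the bound of [Z26] is numerically stronger than (1.1), although the savings have the same order. For maximum degree at most $5$, the sharp bound $m/3$ is known [GLYZ24]. The best constants in (1.1) and (1.2) remain open.

Charikar, Makarychev and Makarychev [CMM07] approximate the maximum gain within a factor $O(\log n)$ in polynomial time. By Corollary 2.8(c), $B-r^*(G)$ can therefore be approximated within the same order in polynomial time. For planar graphs and other classes of bounded degeneracy, Corollary 2.8(b) gives a constant factor in linear time. These guarantees concern the difference $B-r^*(G)$, and we claim no bound on the ratio $r(s)/r^*(G)$. It would also be interesting to find an analogue of (1.2) for weighted arcs.
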